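# Testing the Conditional Efficiency of a Portfolio Without Knowing What Investors Know

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the Gibbons-Ross-Shanken statistic can be when the candidate portfolio is conditionally efficient for an information set that the econometrician does not observe. This hypothesis is usually regarded as untestable. We show that it puts a ceiling on the population statistic, however many test assets are used, and we find the exact ceiling. It depends only on the distribution of the candidate's own return. If that return is monthly and normal with an annual Sharpe ratio of 0.5, no strategy can have a Sharpe ratio above about 2.45. We also characterize all return distributions that some information set can reconcile with conditional efficiency, compute the least value this information must have for normal returns at short horizons, and give a test that applies to any number of assets.

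Keywords: conditional efficiency, conditioning information, Hansen-Richard critique, Sharpe ratio bounds, moment inequalities

JEL: C12, C55, D83, G11, G12

## 1 Introduction

Chernov, Kelly, Malamud and Schwab (2025) (CKMS) extend the test of Gibbons, Ross and Shanken (1989) (GRS) to cross-sections with more assets than observations. Their motivation comes from Hansen and Richard (1987): a portfolio that leaves no unconditional alpha on any feasible strategy is conditionally efficient. With 25,000 managed portfolios as test assets, CKMS reject each of their candidates and find alpha portfolios with out-of-sample Sharpe ratios above 3.

The implication runs only one way. A conditionally efficient portfolio prices all strategies unconditionally only if its leverage follows one particular rule (Theorem 1 in CKMS). Otherwise it leaves alphas, and a powerful test will find them. Conditioning on observed variables does not settle the matter, because investors may know more than the econometrician. Cochrane (2005, Chapter 8) calls the resulting untestability of conditional models the Hansen-Richard critique.

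The size of the CKMS rejections raises a question. As the test assets grow to include every feasible strategy, can the GRS statistic become so large that no information set explains it?

We show that it can, and we find the exact threshold. Take all periods in which the candidate loses money, and add its best periods until the total return on the collection is zero. Let $p$ be the fraction of periods used. If the candidate is conditionally efficient, no strategy has a squared Sharpe ratio above $(1-p)/p$. The bound assumes nothing about information, betas, or volatilities, and it is best possible for every continuous distribution of the candidate's return.

Two ingredients make the hypothesis testable. A portfolio that maximizes the conditional Sharpe ratio has a nonnegative conditional premium, and the econometrician observes more than means and covariances. We show that neither ingredient can be dropped.

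We then study the joint distribution of the candidate and the test assets. First, we give moment inequalities that are necessary and sufficient for a rationalizing information set to exist. Second, we show that the ceiling is much lower when regression residuals are independent of the candidate, as in GRS. Third, for normal returns at short horizons, we find in closed form the smallest Sharpe ratio that investors' information must make attainable. Finally, we turn the inequalities into tests that can be applied to the out-of-sample portfolios of CKMS.

That conditional efficiency produces unconditional alphas goes back to Dybvig and Ross (1985), Hansen and Richard (1987), and Jagannathan and Wang (1996). The closest quantitative work is Lewellen and Nagel (2006), who bound these alphas given the variability of betas and of the premium. Boguth, Carlson, Fisher and Simutin (2011) show that volatility timing can enlarge them. Our bounds need no such inputs.

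Tests of conditional models specify instruments or restrict time variation; see Ferson and Siegel (2009), Nagel and Singleton (2011), Gagliardini, Ossola and Scaillet (2016), and Feng, Ma and Wang (2026). Refinements of the CKMS test, such as Zhao and Zhuang (2026), keep the null of zero unconditional alpha. Boudoukh, Richardson and Smith (1993) observe that a nonnegative premium can be tested with a subset of investors' information. That restriction concerns the candidate alone. We know of no earlier work that derives from it a bound on the alphas of other assets.

Our methods borrow from two literatures. Ranging over all information structures follows Kamenica and Gentzkow (2011) and Bergemann and Morris (2016). The duality behind Theorem 4 is of the kind used by Strassen (1965) and Kolotilin, Corrao and Wolitzky (2025). Proposition 5 adapts the truncation idea of Hansen and Jagannathan (1991), with a different sign constraint on the discount factor.

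## 2 A Ceiling on the Test Statistic

### 2.1 The Setup

Let $M$ be the excess return on the candidate, let $R\in\mathbb R^P$ be the excess returns on the test assets, and put $X=(M,R')'$. Investors' information at the start of the period is a $\sigma$-field $\mathcal F_t$, with conditional expectation $E_t$. We write $E[U;A]=E[U\mathbf 1_A]$, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Assumption 1** *$X$ is square integrable, $M$ has no atoms, $E[M]>0$, and $\Pr(M<0)>0$.*

**Definition 1** *The candidate is conditionally efficient if, almost surely, $\mathrm{Var}_t[M]>0$ and*

$$E_t[R]=\frac{\mathrm{Cov}_t(R,M)}{\mathrm{Var}_t[M]}\,E_t[M],\qquad E_t[M]\ge0. \tag{1}$$

*A distribution of $X$ is rationalizable if this holds for some $\mathcal F_t$ on some probability space on which $X$ has that distribution.*

Condition (1) says that no portfolio beats the candidate's conditional Sharpe ratio $\theta_t=E_t[M]/\mathrm{Var}_t[M]^{1/2}$. The equality is equation (4) in CKMS. The inequality places the candidate on the upper half of the frontier.

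A *feasible strategy* is a square-integrable return $D=w_t'X$ with $\mathcal F_t$-measurable weights. Let $\Theta$ be the largest unconditional Sharpe ratio of a feasible strategy, and define

$$b_t=\frac{E_t[M]}{E_t[M^2]},\qquad u=b_tM. \tag{2}$$

The next lemma is standard (Hansen and Richard, 1987; Ferson and Siegel, 2001).

**Lemma 1** *Given $\mathrm{Var}_t[M]>0$, condition (1) is equivalent to $b_t\ge0$ and $E_t[(1-u)X]=0$. In that case $u$ is feasible, every feasible $D$ satisfies*

$$E_t[D]=E_t[uD],\qquad E_t[(1-D)^2]\ \ge\ E_t[(1-u)^2]=1-E_t[u]=\frac1{1+\theta_t^2}, \tag{3}$$

*and $1/(1+\Theta^2)=E[(1-u)^2]=1-E[u^2]$.*

See Appendix A.

### 2.2 The GRS statistic

Consider the unconditional regression $R=\alpha+\beta M+\varepsilon$, with residual covariance matrix $\Sigma$ and redundant assets removed. The population value of the GRS statistic is

$$W=\frac{\theta_\alpha^2}{1+\theta_M^2},\qquad \theta_\alpha^2=\alpha'\Sigma^{-1}\alpha,\qquad \theta_M=\frac{E[M]}{\mathrm{Var}[M]^{1/2}}. \tag{4}$$

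The best constant-weight portfolio has squared Sharpe ratio $\theta_M^2+\theta_\alpha^2$, which is at most $\Theta^2$. The following result shows in what sense the Hansen-Richard critique is correct.

**Proposition 1**

- *(i) If $X$ has a density, the equality in (1) holds, with $\mathrm{Var}_t[M]>0$, for some $\mathcal F_t$.*
- *(ii) Every mean vector with $E[M]>0$ and every positive definite covariance matrix are the moments of a rationalizable distribution.*

See Appendix A.

Any test must therefore use the sign of the premium and some feature of the distribution beyond its first two moments. One number turns out to be enough.

### 2.3 Arbitrarily Many Test Assets

Under Assumption 1, there is a $k>0$ with

$$E[M;\,M\le0\ \text{or}\ M\ge k]=0. \tag{5}$$

We call $p=\Pr(M\le0\text{ or }M\ge k)$ the *break-even probability*. It is the same for every solution $k$.

**Theorem 2** *If the candidate is conditionally efficient, then, for any information set and any test assets,*

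$$\Theta^2\le\frac{1-p}{p},\qquad W\le\frac1{p\,(1+\theta_M^2)}-1. \tag{6}$$

*For every distribution of $M$ satisfying Assumption 1, both bounds are best possible. They can be approached with one test asset and a finite-valued signal under which the premium is always positive and every conditional distribution of $M$ is equivalent to the unconditional one.*

See Appendix A.

The last sentence implies that ruling out arbitrage does not lower the ceiling. The proof establishes a conditional inequality that we use for testing. For any $\mathcal F_t$-measurable $k>0$ and any feasible $D$,

$$E_t[\ell_k(M)]\le E_t[(1-D)^2],\qquad \ell_k(x)=(1-x/k)\,\mathbf 1\{x\notin(0,k)\}. \tag{7}$$

Conditional models often assume that the candidate is conditionally normal. The ceiling then depends on the frequency of losses.

**Proposition 3** *If the candidate is conditionally efficient and normal given $\mathcal F_t$, then*

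$$\Theta^2\le\frac1{2\Pr(M<0)}-1. \tag{8}$$

*The bound is best possible when $M$ is also unconditionally normal.*

See Appendix A.

### 2.4 An Economic Interpretation of the Ceiling

An efficient candidate offers the best Sharpe ratio in every state. A very profitable strategy can thus exist only if there are many states in which the candidate is nearly sure to gain.

Yet the candidate sometimes loses, and each loss occurs in a state where its mean is nonnegative. Losses must therefore be pooled with gains. The pool is smallest when it uses the largest gains, and it then has probability $p$. In the extreme case, investors expect nothing on this pool and know the candidate's return outside it. They earn one unit with probability $1-p$ and zero otherwise, for a squared Sharpe ratio of $(1-p)/p$.

## 3 Restrictions on the Joint Distribution

### 3.1 All Testable Implications

For a continuous function $q:[0,1]\to\mathbb R^{P+1}$, define

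$$F_q(X)=\min_{\tau\in[0,1]}\ (1-\tau-\tau M)\,q(\tau)'X. \tag{9}$$

An investor with quadratic utility who holds $\tau/(1-\tau)$ units of the candidate has marginal utility proportional to $1-\tau-\tau M$. The function $q$ proposes a trade for each such position. The variable $F_q$ is the gain from the proposal at the position least favorable to it.

**Theorem 4** *A distribution of $X$ with a density is rationalizable if and only if $E[F_q(X)]\le0$ for every continuous $q$. Under conditional efficiency, $E_t[F_q(X)]\le0$ as well.*

See Appendix B.

Two explicit restrictions are easier to use.

**Proposition 5** *Under conditional efficiency, every feasible $D$ satisfies*

$$E[D]\le\Big(\frac{\Theta^2}{1+\Theta^2}\,E[D^2;\,DM>0]\Big)^{1/2} \tag{10}$$

*and*

$$4E_t[D]\le E_t[(1+D)^2;\,(1+D)M>0]. \tag{11}$$

See Appendix B.

Inequality (10) says that only the periods in which a strategy has the same sign as the candidate can justify a premium. Inequality (11) does not involve the unknown $\Theta$, so it can be tested directly.

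### 3.2 Independent Residuals

GRS take the residuals to be independent of the candidate. We now impose this on the distribution seen by the econometrician, leaving investors' conditional distributions unrestricted. For $\theta_\alpha>0$, let

$$Y=\alpha'\Sigma^{-1}(\alpha+\varepsilon)/\theta_\alpha \tag{12}$$

be the optimal alpha portfolio. It has mean $\theta_\alpha$ and variance one.

**Theorem 6**

*(i) Suppose that $\varepsilon$ is independent of $M$ and that $M/\mathrm{Var}[M]^{1/2}$ has a density bounded by $\bar f$. If the distribution is rationalizable, then*

$$\theta_\alpha^2\le\frac{\bar f\,\theta_M}{3\gamma}\,E|\gamma+Y|^3\qquad\text{for all }\gamma>0. \tag{13}$$

*(ii) Suppose that $X$ is normal. There is a threshold $A(\theta_M)\in(0,\infty)$, the same for all $P$, $\beta$, and $\Sigma$, such that the distribution is rationalizable if $\theta_\alpha<A(\theta_M)$ and is not if $\theta_\alpha>A(\theta_M)$. Moreover,*

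$$\frac1{\sqrt{2\pi}}\le\liminf_{\theta_M\downarrow0}\frac{A(\theta_M)^2}{\theta_M}\le\limsup_{\theta_M\downarrow0}\frac{A(\theta_M)^2}{\theta_M}\le\frac{1.34}{\sqrt{2\pi}}. \tag{14}$$

See Appendix C.

For a normal candidate with a small Sharpe ratio, Theorem 2 allows $\theta_\alpha^2$ to be of order $\theta_M^{1/2}$. Joint normality reduces this to order $\theta_M$. We have not determined the exact constant in (14). The two bounds on $A$ differ by 16%.

### 3.3 The Value of the Missing Information

Below the threshold, some information set explains the alphas. We measure how much investors must know by the Sharpe ratio they can attain. Let $\Theta_{\min}$ be the infimum of $\Theta$ over all rationalizing information sets. Sharpe ratios scale with the square root of the horizon, so a short horizon corresponds to shrinking $\theta_M$ and $\theta_\alpha$ proportionally.

**Theorem 7** *Let $X$ be normal with $(\theta_M,\theta_\alpha)=\epsilon\,(m,a)$, where $m,a>0$. Let $\delta\in(0,\pi)$ be the unique solution of $1/\delta-\cot\delta=m/a$. Then*

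$$\lim_{\epsilon\downarrow0}\frac{\Theta_{\min}^2}{\theta_\alpha^2}=\frac{\pi\,(\delta-\sin\delta\cos\delta)}{\delta^2\sin^2\delta}. \tag{15}$$

See Appendix C.

The Hansen-Jagannathan bound gives only $\Theta_{\min}^2\ge\theta_M^2+\theta_\alpha^2$. In the limit, the true minimum is 1.16 times that bound when $\theta_\alpha=\theta_M$, and 2.28 times that bound when $\theta_\alpha=3\theta_M$. As $a/m\to\infty$, the right side of (15) is asymptotic to $2\pi a/(9m)$. The required squared Sharpe ratio thus grows with the cube of the information ratio.

## 4 Tests

We now restore time subscripts. The null hypothesis is that (1) holds at every date for some filtration that contains the econometrician's data.

Let $D_{t+1}$ be a feasible strategy and $k_t>0$ a cutoff, both constructed from data up to date $t$. A natural choice of $D_{t+1}$ combines the candidate with the ridge alpha portfolio in equation (74) of CKMS. Define $\xi_{t+1}$ to be either

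$$\ell_{k_t}(M_{t+1})-(1-D_{t+1})^2\quad\text{or}\quad 4D_{t+1}-(1+D_{t+1})^2\,\mathbf 1\{(1+D_{t+1})M_{t+1}>0\}. \tag{16}$$

Let $S_n$ be the ordinary $t$-statistic for the mean of $\xi$ over $n$ out-of-sample periods.

**Proposition 8** *Suppose that $(\xi_t)_{t\in\mathbb Z}$ is stationary and ergodic with finite, positive variance. Under the null, $\limsup_n\Pr(S_n>\zeta)\le1-\Phi(\zeta)$ for every $\zeta>0$. If $E[\xi]>0$, then $\Pr(S_n>\zeta)\to1$.*

See Appendix D.

The test assets enter only through the scalar $D$, so their number may be arbitrarily large relative to the estimation window. With $k$ from (5) and $D$ optimally scaled, the first variable in (16) has a positive mean exactly when $D$ breaks the ceiling in (6).

Theorem 4 also yields a test that detects every non-rationalizable distribution. Fix a sequence $q_1,q_2,\dots$ that is dense in the unit ball of $C([0,1],\mathbb R^{P+1})$.

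**Proposition 9** *Let $(X_t)$ be stationary and ergodic, with a density and finite fourth moments. Reject when*

$$\max_{j\le n^{1/3}}\ \frac1n\sum_{t=1}^nF_{q_j}(X_t)>n^{-1/4}.$$

*The rejection probability tends to zero under the null. It tends to one if the distribution of $X_t$ is not rationalizable.*

See Appendix D.

When the data consist of i.i.d. returns, no other alternative is detectable. If their distribution is rationalizable, independent copies of the signal and the return generate the same data in an economy that satisfies the null.

## 5 Magnitudes

Table 1 evaluates the bounds for a candidate with normal monthly returns. Appendix C gives the formulas.

| Sharpe ratio of the candidate | 0.5 | 1.0 | 1.5 |
|---|---|---|---|
| Break-even probability $p$ | 0.666 | 0.532 | 0.433 |
| Ceiling on any Sharpe ratio (Theorem 2) | 2.45 | 3.25 | 3.97 |
| Ceiling with a conditionally normal candidate (Proposition 3) | 1.25 | 1.88 | 2.46 |
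| Bound on the information ratio with jointly normal returns (Theorem 6) | 1.21 | 1.97 | 2.78 |

Table 1: Bounds implied by conditional efficiency at the monthly horizon. Sharpe and information ratios are annualized.

The first column matches the market calibration of CKMS. Their alpha portfolio for the six-factor candidate and 25,000 test assets has a Sharpe ratio of 3.22, which we read as annualized (their Table 3). This exceeds the ceiling for the market under every information set.

The same portfolio has a correlation of 0.12 with the six-factor candidate (their Table 4). If that candidate's Sharpe ratio is at most 1.5, the implied information ratio is at least 3.06. This exceeds the bound in the last row. Their Sharpe ratios for mega stocks, which are at most 1.20, lie below the Sharpe ratio ceilings.

These comparisons take point estimates and normality at face value, and they ignore trading costs. We have not run the tests of Section 4 on data.

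## 6 Conclusion

Unobserved conditioning information can explain unconditional alphas only up to a limit, and the distribution of the candidate's own return determines that limit exactly. High-dimensional methods now produce Sharpe ratios of the size needed to exceed it.

Our results concern a given portfolio at the horizon over which returns are measured. In annualized terms, the bounds loosen as that horizon shrinks. They do not apply to beta pricing models whose premium may turn negative, which Proposition 1 shows to be untestable from a return density alone.

## References

**Bergemann, Dirk and Stephen Morris**, "Bayes correlated equilibrium and the comparison of information structures in games," *Theoretical Economics*, 2016, *11* (2), 487–522.

**Billingsley, Patrick**, "The Lindeberg-Lévy theorem for martingales," *Proceedings of the American Mathematical Society*, 1961, *12* (5), 788–792.

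**Boguth, Oliver, Murray Carlson, Adlai Fisher, and Mikhail Simutin**, "Conditional risk and performance evaluation: Volatility timing, overconditioning, and new estimates of momentum alphas," *Journal of Financial Economics*, 2011, *102* (2), 363–389.

**Boudoukh, Jacob, Matthew Richardson, and Tom Smith**, "Is the ex ante risk premium always positive? A new approach to testing conditional asset pricing models," *Journal of Financial Economics*, 1993, *34* (3), 387–408.

**Chernov, Mikhail, Bryan Kelly, Semyon Malamud, and Johannes Schwab**, "A test of the efficiency of a given portfolio in high dimensions," working paper, March 2025.

**Cochrane, John H.**, *Asset Pricing*, revised ed., Princeton University Press, 2005.

**Dybvig, Philip H. and Stephen A. Ross**, "Differential information and performance measurement using a security market line," *Journal of Finance*, 1985, *40* (2), 383–399.

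**Feng, Long, Huifang Ma, and Zhaojun Wang**, "Testing alpha in high-dimensional conditional time-varying factor models with dependent observations," arXiv:2604.13772, 2026.

**Ferson, Wayne E. and Andrew F. Siegel**, "The efficient use of conditioning information in portfolios," *Journal of Finance*, 2001, *56* (3), 967–982.

**Ferson, Wayne E. and Andrew F. Siegel**, "Testing portfolio efficiency with conditioning information," *Review of Financial Studies*, 2009, *22* (7), 2735–2758.

**Gagliardini, Patrick, Elisa Ossola, and Olivier Scaillet**, "Time-varying risk premium in large cross-sectional equity data sets," *Econometrica*, 2016, *84* (3), 985–1046.

**Gibbons, Michael R., Stephen A. Ross, and Jay Shanken**, "A test of the efficiency of a given portfolio," *Econometrica*, 1989, *57* (5), 1121–1152.

**Hansen, Lars Peter and Ravi Jagannathan**, "Implications of security market data for models of dynamic economies," *Journal of Political Economy*, 1991, *99* (2), 225–262.

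**Hansen, Lars Peter and Scott F. Richard**, "The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models," *Econometrica*, 1987, *55* (3), 587–613.

**Jagannathan, Ravi and Zhenyu Wang**, "The conditional CAPM and the cross-section of expected returns," *Journal of Finance*, 1996, *51* (1), 3–53.

**Kamenica, Emir and Matthew Gentzkow**, "Bayesian persuasion," *American Economic Review*, 2011, *101* (6), 2590–2615.

**Kolotilin, Anton, Roberto Corrao, and Alexander Wolitzky**, "Persuasion and matching: Optimal productive transport," *Journal of Political Economy*, 2025, *133* (4).

**Lewellen, Jonathan and Stefan Nagel**, "The conditional CAPM does not explain asset-pricing anomalies," *Journal of Financial Economics*, 2006, *82* (2), 289–314.

**Nagel, Stefan and Kenneth J. Singleton**, "Estimation and evaluation of conditional asset pricing models," *Journal of Finance*, 2011, *66* (3), 873–909.

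**Sion, Maurice**, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958, *8* (1), 171–176.

**Strassen, Volker**, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, 1965, *36* (2), 423–439.

**Zhao, Ping and Dan Zhuang**, "Cauchy-aggregated ridge tests for high-dimensional factor pricing models," arXiv:2610.06112, 2026.

## A Proof of the Ceiling and Auxiliary Results

**Proof of Lemma 1.** By (2), $E_t[(1-u)M]=0$ and

$$E_t[(1-u)R]=\frac{\mathrm{Var}_t[M]\,E_t[R]-\mathrm{Cov}_t(R,M)\,E_t[M]}{E_t[M^2]}.$$

This gives the equivalence. Next, $E_t[u]=E_t[u^2]=\theta_t^2/(1+\theta_t^2)<1$, so $u$ is feasible. For feasible $D$ we have $E_t[(1-u)D]=w_t'E_t[(1-u)X]=0$. Applying this to $D-u$ gives

$$E_t[(1-D)^2]=E_t[(1-u)^2]+E_t[(D-u)^2],$$

which proves (3). Finally, $\min_sE[(1-sD)^2]=1/(1+\mathrm{SR}(D)^2)$, where SR is the Sharpe ratio. Minimizing over $D$ gives the last claim. □

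**Proof of Proposition 1.** (i) Let investors observe the vector $R/M$. Then $R$ is a known multiple of $M$, so the equality in (1) holds. The pair $(M,R/M)$ has a density, so $\mathrm{Var}_t[M]>0$.

(ii) Let $\mu$ and $Q$ be the required mean and second moment matrix of $X$. Put $\kappa=(\mu'Q^{-1}\mu)^{1/2}\in(0,1)$ and $v_0=Q^{-1/2}\mu/\kappa$. Let $e$ be the first column of $Q^{1/2}$, so that $e'v_0=E[M]/\kappa>0$.

If $e$ is parallel to $v_0$, then $\alpha=0$, and a normal distribution with trivial $\mathcal F_t$ works. Otherwise, complete $v_0$ to an orthonormal basis $v_0,\dots,v_P$ with $e'v_j\ne0$ for all $j$. Investors observe a state $j$ drawn with probability $p_j>0$, where $p_0>\kappa^2$.

In state $j$, let $X=rQ^{1/2}v_j$. Here $r$ is normal with second moment $1/p_j$, and its mean is $\kappa/p_0$ if $j=0$ and zero otherwise. Then $E[X]=\mu$ and $E[XX']=Q$. In every state, $R$ is a known multiple of $M$, and $M$ has positive variance and a nonnegative mean. □

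**Proof of Theorem 2. Step 1: The bound.** By (3), inequality (7) follows from $E_t[\ell_k(M)]\le E_t[(1-u)^2]$. We consider two $\mathcal F_t$-measurable events.

On $\{b_t\ge1/k\}$ the inequality holds pointwise. If $M\le0$, then $(1-b_tM)^2\ge1-b_tM\ge1-M/k$. If $M>0$, then $\ell_k(M)\le0$.

On $\{b_t<1/k\}$ we use $E_t[M]\ge0$ and $\ell_k(x)\le1-x/k$ to get

$$E_t[(1-u)^2]=1-b_tE_t[M]\ge1-E_t[M]/k\ge E_t[\ell_k(M)].$$

For $k$ in (5) we have $E[\ell_k(M)]=p$. Hence $1/(1+\Theta^2)\ge p$. Since $(1+W)(1+\theta_M^2)\le1+\Theta^2$, both bounds in (6) follow.

**Step 2: Sharpness.** Split $(0,k)$ into consecutive intervals $I_1,\dots,I_J$ of equal length, and let $I_0=\mathbb R\setminus(0,k)$. With probability $1-\eta$, the signal $Z$ is the index of the set containing $M$. With probability $\eta$, it is an independent uniform draw from $\{0,\dots,J\}$.

Every conditional distribution of $M$ is then equivalent to the unconditional one. By (5), for every $j$,

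$$E[M;Z=j]=(1-\eta)E[M;M\in I_j]+\eta E[M]/(J+1)>0.$$

Take $R=u$ as the test asset. It is a known multiple of $M$, so (1) holds, and $\theta_M^2+\theta_\alpha^2=\Theta^2$. We have

$$E[u^2]=\sum_{j=0}^J\frac{E[M;Z=j]^2}{E[M^2;Z=j]}.$$

Since $(j-1)k/J\le M\le jk/J$ on $I_j$ for $j\ge1$,

$$\liminf_{\eta\downarrow0}E[u^2]\ge\sum_{j=1}^J\frac{j-1}{j}\Pr(M\in I_j).$$

As $J\to\infty$, the right side tends to $\Pr(0<M<k)=1-p$ by dominated convergence. Lemma 1 completes the proof. □

**Proof of Proposition 3.** The normal hazard rate $\varphi(\theta)/\Phi(-\theta)$ is increasing. It exceeds $2/3$ at $\theta=0$ and exceeds $1$ at $\theta=1/3$. It therefore exceeds $2\theta/(1+\theta^2)$ for all $\theta\ge0$.

Thus $(1+\theta^2)\Phi(-\theta)$ is decreasing on $[0,\infty)$, and $2\Phi(-\theta)\le1/(1+\theta^2)$. By Lemma 1,

$$\frac1{1+\Theta^2}=E\Big[\frac1{1+\theta_t^2}\Big]\ge2E[\Phi(-\theta_t)]=2\Pr(M<0).$$

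For sharpness, normalize $M=\theta_M+B_1$, where $B$ is a standard Brownian motion. Let $\sigma$ be the smaller of $1-\eta$ and the first time that $\theta_M+B$ hits zero. Investors observe $B$ up to $\sigma$, and $R=u$. Conditionally, $M$ is normal with mean $\theta_M+B_\sigma\ge0$ and variance $1-\sigma>0$.

As $\eta\downarrow0$, the variable $1/(1+\theta_t^2)$ converges almost surely to the indicator that zero is hit before time one. By the reflection principle, this event has probability $2\Phi(-\theta_M)=2\Pr(M<0)$. □

## B Moment Inequalities

**Proof of Theorem 4. Step 1: Necessity.** Evaluating (9) at $\tau=b_t/(1+b_t)$ gives

$$F_q(X)\le\frac{(1-u)\,q(\tau)'X}{1+b_t}.$$

The right side has conditional mean zero by Lemma 1.

**Step 2: A coupling.** Let $\Pi$ be the set of joint distributions of $(X,\tau)$ on $\mathbb R^{P+1}\times[0,1]$ with the given marginal for $X$. It is convex and weakly compact. For $\nu\in\Pi$, put

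$$\Lambda(\nu,q)=E_\nu[(1-\tau-\tau M)\,q(\tau)'X].$$

The integrand is continuous and is bounded in absolute value by $\|q\|_\infty(\|X\|+\|X\|^2)$. Because the marginal of $X$ is fixed, this bound is uniformly integrable over $\Pi$. Hence $\Lambda$ is continuous and affine in each argument.

For such a function on the product of a compact convex set and a convex set, Sion (1958) gives $\min_\nu\sup_q\Lambda=\sup_q\min_\nu\Lambda$. Choosing $\tau$ as the smallest minimizer in (9) shows that $\min_\nu\Lambda=E[F_q(X)]$.

If all these expectations are nonpositive, some $\nu$ satisfies $\Lambda(\nu,q)\le0$ for all $q$. Replacing $q$ by $-q$ gives equality, so

$$E_\nu[(1-\tau-\tau M)X\mid\tau]=0.$$

The first coordinate yields $E[M^2;\tau=1]=0$, so $\tau<1$ almost surely. With $b=\tau/(1-\tau)\ge0$, we obtain $E[(1-bM)X\mid b]=0$.

**Step 3: Positive variance.** Let $N$ be the event $\mathrm{Var}[M\mid b]=0$. Outside $N$, Lemma 1 gives (1) conditionally on $b$. On $N$ we have $M(1-bM)=0$, and hence $M=1/b>0$ almost surely.

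Let investors learn whether $N$ occurs. They observe $b$ outside $N$ and only $R/M$ on $N$. The distribution of $X$ restricted to $N$ has a density, so $\mathrm{Var}_t[M]>0$ there. Also, on $N$, $R$ is a known multiple of $M$ and $M>0$. Thus Definition 1 holds almost surely. □

**Proof of Proposition 5.** Since $b_t\ge0$, we have $uD\le|u||D|\mathbf 1\{DM>0\}$. Now (10) follows from $E[D]=E[uD]$, the Cauchy-Schwarz inequality, and $E[u^2]=\Theta^2/(1+\Theta^2)$.

By (3) and $E_t[u]=E_t[u^2]$, we also have $E_t[D]=E_t[u(1+D)-u^2]$. The integrand is always at most $(1+D)^2/4$, and it is nonpositive when $(1+D)M\le0$. This proves (11). □

## C Independent Residuals and the Normal Case

Throughout, $M$ is scaled to have variance one.

**Proof of Theorem 6(i).** Apply (11) to $D=(Y-\lambda M)/\gamma$ with $\lambda>0$, and take expectations:

$$4\gamma(\theta_\alpha-\lambda\theta_M)\le E\big[(\gamma+Y-\lambda M)^2;\ (\gamma+Y-\lambda M)M>0\big].$$

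Given $Y$, the event on the right says that $M$ lies between $0$ and $(\gamma+Y)/\lambda$. By independence and the density bound, the right side is at most $\bar f\,E|\gamma+Y|^3/(3\lambda)$. Setting $\lambda=\theta_\alpha/(2\theta_M)$ gives (13). □

For normal returns, the problem reduces to two dimensions.

**Lemma C.1** *For normal $X$, rationalizability and $\Theta_{\min}$ are the same as for the pair $(M,Y)\sim N((\theta_M,\theta_\alpha)',I_2)$. Rationalizability is preserved when $\theta_\alpha$ is lowered.*

**Proof.** An information set that works for $X$ works for the pair. Conversely, $R=\beta M+\alpha Y/\theta_\alpha+e$, where $e$ has mean zero and is independent of $(M,Y)$. A signal that works for the pair can be generated independently of $e$, and it then works for $X$. In both directions $u$ is unchanged, and therefore so is $\Theta$.

To lower $\theta_\alpha$ by a factor $c\in[0,1)$, keep the signal and replace $Y$ by $cY+(1-c^2)^{1/2}G$, where $G$ is an independent standard normal variable. □

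The last operation also makes the conditional covariance matrix nonsingular. Requiring nonsingularity would therefore change neither $A$ nor the limit in (15).

**Lemma C.2** *Let $x=(x_1,x_2)=(M,Y)$ have a distribution $\mathbb P$ with a density. Let $\nu$ be a measure such that $0\le\nu\le\mathbb P$,*

$$\int x\,d\nu=\int x\,d\mathbb P,\qquad\text{and}\qquad\int x_1\,g(x_2/x_1)\,d\nu\ge0\ \text{ for all bounded measurable }g\ge0.$$

*Consider the signal that reveals $x_2/x_1$ with probability $d\nu/d\mathbb P$ and is blank otherwise. Under this signal, the candidate is conditionally efficient.*

**Proof.** After a blank signal, the distribution is proportional to $\mathbb P-\nu$. It has a density and mean zero, so (1) holds with $b_t=0$. After any other signal, $Y$ is a known multiple of $M$, and $M$ has a density and a nonnegative mean. □

**Proof of Theorem 6(ii).** Write $(m,a)=(\theta_M,\theta_\alpha)$, and let $A(m)$ be the supremum of the rationalizable values of $a$. Lemma C.1 gives the threshold property, and Theorem 2 gives $A(m)<\infty$.

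**Step 1: Positivity.** In Lemma C.2, take

$$d\nu/d\mathbb P=\big(c_0+c_1\,\mathrm{sign}(Y-a)\big)\mathbf 1\{M>0\},\qquad c_0=m/E[M;M>0]\in(0,1).$$

This matches the mean of $M$. It matches the mean of $Y$ if $\Phi(m)(c_0a+c_1\sqrt{2/\pi})=a$. For small $a$, the solution $c_1$ is small, and so $0\le\nu\le\mathbb P$. Hence $A(m)>0$.

**Step 2: The upper limit.** For a standard normal $G$,

$$E|y+G|^3=(y^3+3y)(2\Phi(y)-1)+2(y^2+2)\varphi(y). \tag{C.1}$$

Equation (5) reads $E[M;0<M<k]=m$. Thus $k\to0$ and $p\to1$ as $m\downarrow0$, and $A(m)\to0$ by Theorem 2. Use (13) with $\gamma=3/4$ and $\bar f=\varphi(0)$. Since $E|3/4+G|^3<3.005$, the upper limit is less than $1.34\,\varphi(0)$.

**Step 3: The lower limit.** Let $K_\lambda=\{0<M<\lambda Y\}$ and $Y_+=\max(Y,0)$. By dominated convergence, as $(m,a,\lambda)\to0$,

$$E[Y;K_\lambda]=\lambda E\Big[Y_+^2\int_0^1\varphi(\lambda sY_+-m)\,ds\Big]\sim\frac{\lambda\varphi(0)}2,$$

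$$E[M;K_\lambda]=\lambda^2E\Big[Y_+^2\int_0^1s\,\varphi(\lambda sY_+-m)\,ds\Big]\sim\frac{\lambda^2\varphi(0)}4.$$

Fix $c\in(0,\varphi(0))$ and put $a^2=cm$, so that $m/a\to0$. For small $m$, the intermediate value theorem gives a $\lambda\in(m/a,3m/a)$ at which $E[M;K_\lambda]/E[Y;K_\lambda]=m/a$. This $\lambda$ satisfies $\lambda\sim2m/a$.

Consequently $c_2=a/E[Y;K_\lambda]\to c/\varphi(0)<1$. For small $m$, Lemma C.2 applies with $d\nu/d\mathbb P=c_2\mathbf 1_{K_\lambda}$, and so $A(m)^2\ge cm$. □

**Proof of Theorem 7. Step 1: The extremal payoff.** The function $1/\delta-\cot\delta$ increases from $0$ to $\infty$ on $(0,\pi)$, so $\delta$ is well defined. Let $\mu=(m,a)'$, and let $\mathbb P_\epsilon$ and $E_\epsilon$ refer to $x\sim N(\epsilon\mu,I_2)$. Define

$$D_0=x_2\sin\delta-x_1\cos\delta,\qquad C=\{D_0x_1>0\}.$$

In polar coordinates $x=r(\sin\omega,\cos\omega)$, we have $D_0=r\sin(\delta-\omega)$, and $C$ is the set where $\omega\in(0,\delta)$ modulo $\pi$. Integration gives

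$$E_0[D_0^2;C]=\frac{\delta-\sin\delta\cos\delta}\pi,\quad E_0[D_0x_1;C]=\frac{\sin\delta-\delta\cos\delta}\pi,\quad E_0[D_0x_2;C]=\frac{\delta\sin\delta}\pi.$$

Put $D=\pi aD_0/(\delta\sin\delta)$ and $u_*=D\mathbf 1_C$. The choice of $\delta$ gives

$$E_0[u_*x]=\mu,\qquad H:=E_0[u_*^2]=a^2\,\frac{\pi(\delta-\sin\delta\cos\delta)}{\delta^2\sin^2\delta}. \tag{C.2}$$

Note that $u_*=b_*x_1$, where $b_*\ge0$ is a function of $x_2/x_1$.

**Step 2: The lower bound.** Since $D$ is linear, (C.2) gives $E_\epsilon[D]=\epsilon E_0[u_*D]=\epsilon H$. Also, $E_\epsilon[D^2;C]\to H$. By (10), $\liminf\Theta_{\min}^2/\epsilon^2\ge H$.

**Step 3: The upper bound.** Fix $\kappa\in(0,1)$ and $L>0$. Put $C_L=C\cap\{r\le L\}$ and $\rho=E_0[r^2;r\le L]/2$. Define

$$d\nu=\mathbf 1_{C_L}\,(\kappa+\epsilon u_*/\rho)\,d\mathbb P_0.$$

On the disc $r\le L$, the function $u_*$ is bounded and $d\mathbb P_\epsilon/d\mathbb P_0\to1$ uniformly. Hence $0\le\nu\le\mathbb P_\epsilon$ for small $\epsilon$.

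The set $C_L$ is symmetric about the origin, and $r$ and $\omega$ are independent under $\mathbb P_0$. Thus (C.2) gives $\int x\,d\nu=\epsilon\mu$. For bounded $g=g(x_2/x_1)$, symmetry also gives

$$\int x_1g\,d\nu=\frac\epsilon\rho E_0[b_*x_1^2g;C_L],\qquad\int x_1^2g\,d\nu=\kappa E_0[x_1^2g;C_L].$$

Lemma C.2 therefore applies, and $b_t=\epsilon b_*/(\kappa\rho)$ after a non-blank signal. It follows that

$$\frac{\Theta^2}{1+\Theta^2}=E[u^2]=\frac{\epsilon^2}{\kappa^2\rho^2}\int u_*^2\,d\nu=\frac{\epsilon^2H}{\kappa\rho}.$$

Let $\epsilon\downarrow0$, and then let $\kappa\uparrow1$ and $L\to\infty$. This gives $\limsup\Theta_{\min}^2/\epsilon^2\le H$. □

**Formulas for Table 1.** For a normal candidate, $p=\Phi(-\theta_M)+\Phi(-z)$, where $z=k-\theta_M$ and

$$\varphi(z)+\theta_M\Phi(-z)=\varphi(\theta_M)-\theta_M\Phi(-\theta_M).$$

The three columns have $z\approx0.761$, $1.054$, and $1.280$. The last row reports where (13) starts to fail, using (C.1) with $\gamma+\theta_\alpha=1.12$, $1.35$, and $1.65$.

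## D Validity of the Tests

**Proof of Proposition 8.** Let $\mathcal H_t=\sigma(\xi_s:s\le t)$. Under the null, $\mathcal H_t\subset\mathcal F_t$, so (7) or (11) gives $E[\xi_{t+1}\mid\mathcal H_t]\le0$. Hence

$$\xi_{t+1}\le\eta_{t+1}:=\xi_{t+1}-E[\xi_{t+1}\mid\mathcal H_t].$$

The sequence $\eta$ is a stationary ergodic martingale difference with variance $v\le\mathrm{Var}[\xi]$. For such a sequence, Billingsley (1961) gives $n^{-1/2}\sum_{t\le n}\eta_t\to N(0,v)$ in distribution. The sample variance of $\xi$ converges to $\mathrm{Var}[\xi]$, and the bound on size follows. If $E[\xi]>0$, the ergodic theorem gives $S_n\to\infty$. □

**Proof of Proposition 9.** We have $|F_{q_j}(X)|\le\|X\|+\|X\|^2$. Let $K<\infty$ be the second moment of this bound.

Under the null, Theorem 4 shows that $F_{q_j}(X_{t+1})$ is at most the martingale difference $F_{q_j}(X_{t+1})-E_t[F_{q_j}(X_{t+1})]$, whose variance is at most $K$. Chebyshev's inequality and a union bound show that the rejection probability is at most $n^{1/3}Kn^{-1/2}$, which tends to zero.

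The map $q\mapsto E[F_q(X)]$ is continuous and positively homogeneous. If the distribution is not rationalizable, Theorem 4 therefore gives a $j$ with $E[F_{q_j}(X)]>0$. By the ergodic theorem, the corresponding sample mean eventually exceeds $n^{-1/4}$. □
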